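\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Propn}[Thm]{Proposition}

\newcommand{\bs}{\boldsymbol}
\newcommand{\bb}{\mathbb}
\newcommand{\cl}{\mathcal}
\newcommand{\Amap}{{\sf A}}
\newcommand{\Dmap}{{\sf D}}
\newcommand{\scp}[2]{\langle #1,\, #2 \rangle}
\newcommand{\avp}[2]{\langle #1,\, #2 \rangle_{\rm av}}
\newcommand{\avn}[1]{\|#1\|_{\rm av}}
\newcommand{\spset}[1]{\Sigma^n_{#1}}
\newcommand{\lrset}[1]{\cl C_{#1}^{n_1\times n_2}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\myparagraph}[1]{\par\medskip\noindent\textbf{#1}\ }

\title{Stepping over the edges of quantization:\\
a short proof of the error decay of projected back projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu, Schellekens and Jacques showed that projected back projection (PBP) estimates all bounded sparse vectors, or low-rank matrices, from $m$ dithered and uniformly quantized measurements with an error of order $m^{-1/2}$, up to log factors. The sensing matrix only has to satisfy the restricted isometry property. The hard step is to control a discontinuous quantization error for all signals at once, which was done by counting the measurements that fall near a jump of the quantizer. We give a short proof in which the jumps play no role. Because the quantizer is non-decreasing, its error at any signal can be compared, in any given direction, with its error at a point of a fixed finite set. Hoeffding's inequality and one union bound then suffice. The proof recovers the full result, with explicit constants and a weaker entropy condition.
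\end{abstract}

\section{Introduction}
\label{sec:intro}

Quantized compressive sensing (QCS) asks how well a signal $\bs x$ in a low-complexity set $\cl K\subset\bb R^n$ can be estimated once its linear measurements $\bs\Phi\bs x\in\bb R^m$ have been rounded. Xu, Schellekens and Jacques~\cite{XSJ} consider the model
\begin{equation}
\label{eq:model}
\bs y=\Amap(\bs x):=\cl Q(\bs\Phi\bs x+\bs\xi),\qquad \cl Q(\lambda):=\delta\lfloor\lambda/\delta\rfloor,
\end{equation}
where $\delta>0$, $\cl Q$ acts on each component, and the \emph{dithering} $\bs\xi$ is uniform on $[0,\delta]^m$ and independent of $\bs\Phi$. Their estimator is the \emph{projected back projection} (PBP), that is, any
\begin{equation}
\label{eq:PBP}
\hat{\bs x}\in\operatorname*{arg\,min}_{\bs u\in\cl K}\ \|\tfrac1m\bs\Phi^\top\bs y-\bs u\|.
\end{equation}
For sparse vectors and low-rank matrices, they prove that $\|\bs x-\hat{\bs x}\|$ decays like $(1+\delta)/\sqrt m$ up to log factors, simultaneously for all $\bs x\in\cl K$ in the unit ball $\bb B^n$. The matrix $\bs\Phi$ enters only through the restricted isometry property (RIP), so structured matrices such as partial Fourier ones are allowed. The core of the result is the \emph{limited projection distortion} (LPD) property of $\Amap$: the error $\Amap(\bs u)-\bs\Phi\bs u$ is nearly orthogonal to $\bs\Phi\bs v$ for all low-complexity $\bs u$ and $\bs v$. Its proof is sketched in~\cite[Prop.~3.1]{XSJ} and carried out in~\cite[Sec.~6]{XJ}.

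\myparagraph{Contributions:} We give a new proof of the LPD property (Prop.~\ref{prop:LPD}) and deduce the error decay from it (Thm.~\ref{thm:main}). The original proof moves $\bs u$ to a nearby point of a net. Since $\Amap$ is discontinuous, this requires a second probabilistic estimate, showing that few components of $\Amap$ jump near each net point, and then separate bounds for the continuous and discontinuous components. We replace all of this by the inequality
\[
(\cl Q(\lambda')-\cl Q(\lambda))(\lambda'-\lambda)\geq0,\qquad \lambda,\lambda'\in\bb R.
\]
The passage from the net to the whole set becomes a deterministic computation of four lines. For a distortion $\epsilon(1+\delta)$, it needs a net of radius $c\epsilon^2$ instead of $c\epsilon^3$.

\myparagraph{Prerequisites and Assumptions:} We keep the setting of~\cite{XSJ}. The letters $C,c$ denote positive universal constants, and $\|\cdot\|$ is the Euclidean norm. On $\bb R^m$ we use the averaged scalar product $\avp{\bs a}{\bs b}:=\frac1m\scp{\bs a}{\bs b}$ and its norm $\avn{\bs a}:=\|\bs a\|/\sqrt m$.

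The entropy $\cl H(\cl S,\eta)$ is the logarithm of the least number of Euclidean balls of radius $\eta$ that cover $\cl S$. A \emph{structured low-complexity} (SLC) set is a cone $\cl K\ni\bs0$, not necessarily convex, given with a number $\cl W(\cl K)$ such that
\begin{equation}
\label{eq:SLC}
\cl H(\cl K\cap\bb B^n,\eta)\leq\cl W(\cl K)\log(1+1/\eta),\qquad\eta>0.
\end{equation}
The two standard examples are the set $\spset{k}$ of $k$-sparse vectors, with $\cl W\leq Ck\log(en/k)$, and the set $\lrset{r}$ of $n_1\times n_2$ matrices of rank at most $r$, with $\cl W\leq Cr(n_1+n_2)$ \cite{BDDW,CP}. Matrices are identified with vectors of length $n=n_1n_2$.

For a cone $\cl K$, we say that $\frac1{\sqrt m}\bs\Phi$ satisfies the RIP$(\cl K,\epsilon)$ if
\begin{equation}
\label{eq:RIP}
\big|\avn{\bs\Phi\bs w}^2-\|\bs w\|^2\big|\leq\epsilon\|\bs w\|^2,\qquad\forall\bs w\in\cl K.
\end{equation}
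By homogeneity, this is equivalent to the additive bound $\epsilon$ on $\cl K\cap\bb B^n$ used in~\cite{XSJ}. A random matrix is a \emph{random embedding of low-complexity set} (RELS) for $\cl K$ if, for $0<\epsilon,\zeta<1$, \eqref{eq:RIP} holds with probability at least $1-\zeta$ whenever
\begin{equation}
\label{eq:RELS}
m\geq C_0\,\epsilon^{-2}\,\cl W(\cl K)\,\cl P_{\log}(m,n,1/\zeta).
\end{equation}
Here the constant $C_0$ and the polylogarithmic factor $\cl P_{\log}$ depend on the construction.

Our proofs use one outside result, Hoeffding's inequality~\cite[Thm.~2]{Hoeffding}: if $X_1,\dots,X_m$ are independent and centered, and each $X_i$ lies in a fixed interval of length $\ell_i$, then
\begin{equation}
\label{eq:hoeffding}
\textstyle\bb P\big[\sum_iX_i>s\big]\leq\exp\big(-2s^2/\sum_i\ell_i^2\big),\qquad s>0.
\end{equation}

\myparagraph{Paper organization:} Sec.~\ref{sec:DCS} bounds the error of PBP deterministically from the RIP and the LPD. Sec.~\ref{sec:decay} contains the new proof of the LPD, followed by the decay rate.

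\myparagraph{Related works:} The closest work is~\cite{XSJ,XJ}. From it we retain the reduction to the LPD and the concentration bound for one fixed pair of vectors. Later studies of uniform recovery under discontinuous measurements assume Gaussian or sub-Gaussian sensing vectors. Chen, Liu, Ding and Ng~\cite{CLDN} sharpen the LPD for sub-Gaussian matrices by a covering argument, which they describe as the most technical part of their paper. Genzel and Stollenwerk~\cite{GS}, and Chen, Scarlett, Ng and Liu~\cite{CSNL}, replace the non-linearity by a Lipschitz approximation and control both this approximation and its error. Abdalla, Balan and Chen~\cite{ABC} treat piecewise Lipschitz non-linearities by a covering argument and a bound on the probability of falling near a jump. The methods of~\cite{GS,CSNL,ABC} also apply to non-monotone non-linearities, which ours does not.

The idea we borrow is classical in another field. Testing a monotone operator at $\bs a+t\bs d$, to learn about its value at $\bs a$ in the direction $\bs d$, is known as Minty's trick~\cite{Minty}. The same mechanism makes gradients converge when convex functions converge pointwise~\cite[Thm.~25.7]{Rockafellar}. In statistics, monotonicity and convexity turn pointwise into uniform convergence in the Glivenko--Cantelli theorem and in the convexity lemma (see~\cite{Pollard}). What we add is a quantitative form of this device on a net, which keeps the rate $m^{-1/2}$. We are not aware of an earlier use of it to prove the LPD.

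\section{PBP error under limited projection distortion}
\label{sec:DCS}

In this section the observations $\bs y=\Dmap(\bs x)$ come from an arbitrary mapping $\Dmap:\bb R^n\to\bb R^m$. Following~\cite{XSJ}, $\Dmap$ satisfies the LPD$(\cl K,\bs\Phi,\nu)$ if
\begin{equation}
\label{eq:LPD}
|\avp{\Dmap(\bs u)-\bs\Phi\bs u}{\bs\Phi\bs v}|\leq\nu,\qquad\forall\bs u,\bs v\in\cl K\cap\bb B^n.
\end{equation}
The local version, L-LPD$(\cl K,\bs\Phi,\bs u,\nu)$, asks this for one given $\bs u$ and all $\bs v$.

The next statement contains~\cite[Thm.~2.1]{XSJ} and its low-rank analogue. It is not new in substance (see~\cite[Sec.~4]{XJ}, and~\cite{PVY} for similar uses of the projection). We prove it to keep the paper self-contained.

\begin{Thm}[PBP error on symmetric cones]
\label{thm:PBP}
Let $\cl K=-\cl K$ be a closed cone containing $\bs 0$, and let $\cl K'\supset\cl K-\cl K$ be a cone. If $\frac1{\sqrt m}\bs\Phi$ satisfies the RIP$(\cl K',\epsilon)$ and $\Dmap$ satisfies the LPD$(\cl K',\bs\Phi,\nu)$, then for every $\bs x\in\cl K\cap\bb B^n$ the PBP of $\bs y=\Dmap(\bs x)$ obeys
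\[
\|\bs x-\hat{\bs x}\|\leq2\epsilon+2\nu.
\]
For a single $\bs x$, the L-LPD$(\cl K',\bs\Phi,\bs x,\nu)$ can replace the LPD.
\end{Thm}

\begin{proof}
Assume $\hat{\bs x}\neq\bs x$, and set $\bs z:=\frac1m\bs\Phi^\top\bs y$ and $\bs v:=(\hat{\bs x}-\bs x)/\|\hat{\bs x}-\bs x\|$. Expanding $\|\bs z-\hat{\bs x}\|^2\leq\|\bs z-\bs x\|^2$ gives
\[
\tfrac12\|\hat{\bs x}-\bs x\|\leq\scp{\bs z-\bs x}{\bs v}
=\avp{\Dmap(\bs x)-\bs\Phi\bs x}{\bs\Phi\bs v}+\big[\avp{\bs\Phi\bs x}{\bs\Phi\bs v}-\scp{\bs x}{\bs v}\big].
\]
All linear combinations of $\bs x$ and $\hat{\bs x}$ lie in $\cl K'$, in particular $\bs x$, $\bs v$ and $\bs x\pm\bs v$. So the first term is at most $\nu$. By polarization and~\eqref{eq:RIP}, the bracket is at most $\frac\epsilon4(\|\bs x+\bs v\|^2+\|\bs x-\bs v\|^2)\leq\epsilon$.
\end{proof}

\section{Error decay of PBP by monotonicity}
\label{sec:decay}

We return to the quantized mapping $\Amap$ of~\eqref{eq:model}. In the next proposition the matrix is fixed and only the dithering is random.

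\begin{Propn}[LPD of the dithered quantizer]
\label{prop:LPD}
Let $0<\epsilon<1$, $\delta>0$ and $\bs0\in\cl K\subset\bb R^n$. Assume that
\begin{equation}
\label{eq:Lip}
\avn{\bs\Phi\bs w}\leq2\|\bs w\|,\qquad\forall\bs w\in\cl K-\cl K,
\end{equation}
which holds in particular if $\cl K$ is an SLC set and $\frac1{\sqrt m}\bs\Phi$ satisfies the RIP$(\cl K-\cl K,\epsilon)$. If
\begin{equation}
\label{eq:m}
m\geq288\,\epsilon^{-2}\,\cl H(\cl K\cap\bb B^n,\epsilon^2/72),
\end{equation}
then $\Amap$ satisfies the LPD$(\cl K,\bs\Phi,\epsilon(1+\delta))$ with probability at least $1-2\exp(-\epsilon^2m/144)$.
\end{Propn}

Entropy does not increase with the radius, so this contains~\cite[Prop.~3.1]{XSJ}, whose requirement is $m\geq C\epsilon^{-2}\cl H(\cl K\cap\bb B^n,c\epsilon^3)$.\footnote{This condition is missing from the statement in the text of~\cite{XSJ} available to us. It is the one used in the proof sketch there, and in the subsequent application of the proposition.}

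The idea is the following. By monotonicity, a step of size $t$ in a test direction lowers the correlation of the quantization error with that direction by at most $O(t)$. Tilting the direction by $O(t)$ moves the end of the step by $O(t^2)$, which is enough to land \emph{exactly} on a finite set chosen in advance. Thus only the test direction is ever approximated, and the correlation is linear in it.

\begin{proof}
Put $t:=\epsilon/6$ and $H:=\cl H(\cl K\cap\bb B^n,t^2/2)$, so that~\eqref{eq:m} reads $H\leq mt^2/8$. For $\bs a\in\bb R^m$, let
\[
\bs\rho(\bs a):=\cl Q(\bs a+\bs\xi)-\bs a.
\]
Its components lie in $[-\delta,\delta]$, so $\avn{\bs\rho(\bs a)}\leq\delta$. Since $\cl Q$ is non-decreasing, we have $\avp{\cl Q(\bs a+t\bs d+\bs\xi)-\cl Q(\bs a+\bs\xi)}{\bs d}\geq0$, that is,
\begin{equation}
\label{eq:mono}
\avp{\bs\rho(\bs a)}{\bs d}\leq\avp{\bs\rho(\bs a+t\bs d)}{\bs d}+t\avn{\bs d}^2,\qquad\forall\bs a,\bs d\in\bb R^m.
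\end{equation}

\smallskip\noindent\emph{(i) A finite set.}
Let $\cl T:=\bs\Phi(\cl K\cap\bb B^n)$. Take a minimal cover of $\cl K\cap\bb B^n$ by balls of radius $t^2/2$, pick a point of $\cl K\cap\bb B^n$ in each ball, and let $\cl N\subset\cl T$ be the image of these points under $\bs\Phi$. Then $|\cl N|\leq e^H$. By~\eqref{eq:Lip}, in the norm $\avn{\cdot}$, every point of $\cl T$ has length at most $2$ and lies within $2t^2$ of $\cl N$.

\smallskip\noindent\emph{(ii) One union bound.}
Fix any $\bs p,\bs b_0\in\bb R^m$ with $\avn{\bs b_0}\leq2$. If $\theta_i$ is the fractional part of $p_i/\delta$, then $\rho_i(\bs p)$ equals $\delta(1-\theta_i)$ with probability $\theta_i$, and $-\delta\theta_i$ otherwise. These variables are independent and centered, and each lies in an interval of length $\delta$. Hence~\eqref{eq:hoeffding}, with $\sum_i\ell_i^2\leq4\delta^2/m$, gives $\bb P[\avp{\bs\rho(\bs p)}{\bs b_0}>\delta t]\leq e^{-mt^2/2}$. Therefore
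\begin{equation}
\label{eq:net}
\avp{\bs\rho(\bs a_0+t\bs b_0)}{\bs b_0}\leq\delta t,\qquad\forall\bs a_0\in\cl N,\ \forall\bs b_0\in\cl N\cup(-\cl N),
\end{equation}
except with probability at most $2e^{2H-mt^2/2}\leq2e^{-mt^2/4}=2e^{-\epsilon^2m/144}$.

\smallskip\noindent\emph{(iii) All signals.}
Assume~\eqref{eq:net}. Given $\bs a\in\cl T$ and $\bs b\in\cl T\cup(-\cl T)$, choose $\bs a_0\in\cl N$ and $\bs b_0\in\cl N\cup(-\cl N)$ within $2t^2$ of $\bs a$ and $\bs b$, respectively. Set
\[
\bs d:=\bs b_0+(\bs a_0-\bs a)/t,\qquad\text{so that}\qquad\bs a+t\bs d=\bs a_0+t\bs b_0.
\]
Since $t<1/6$,
\[
\avn{\bs d-\bs b_0}\leq2t,\qquad\avn{\bs d-\bs b}\leq2t+2t^2\leq3t,\qquad\avn{\bs d}^2\leq(2+2t)^2\leq6.
\]
Consequently,
\begin{align*}
\avp{\bs\rho(\bs a)}{\bs b}
&\leq\avp{\bs\rho(\bs a)}{\bs d}+3\delta t&&\text{by Cauchy--Schwarz,}\\
&\leq\avp{\bs\rho(\bs a_0+t\bs b_0)}{\bs d}+6t+3\delta t&&\text{by~\eqref{eq:mono},}\\
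&\leq\avp{\bs\rho(\bs a_0+t\bs b_0)}{\bs b_0}+6t+5\delta t&&\text{by Cauchy--Schwarz,}\\
&\leq6t+6\delta t=\epsilon(1+\delta)&&\text{by~\eqref{eq:net}.}
\end{align*}
Taking $\bs a=\bs\Phi\bs u$ and $\bs b=\pm\bs\Phi\bs v$ gives~\eqref{eq:LPD} for $\Amap$, with $\nu=\epsilon(1+\delta)$.
\end{proof}

The main result of~\cite{XSJ} now follows by combining Prop.~\ref{prop:LPD} with Thm.~\ref{thm:PBP}. That paper takes $s=2k$ and $s=4r$ in the statement below.

\begin{Thm}[Error decay of PBP]
\label{thm:main}
Let $(\cl K,\cl K')$ be either $(\spset{k},\spset{s})$ with $s\geq2k$, or $(\lrset{r},\lrset{s})$ with $s\geq2r$. Write $W:=\cl W(\cl K')$, and let $\hat{\bs x}$ be the PBP of $\Amap(\bs x)$ onto $\cl K$.

\smallskip\noindent
{\rm(a)} If $0<\epsilon<1$, $\frac1{\sqrt m}\bs\Phi$ satisfies the RIP$(\cl K',\epsilon)$, and $m\geq288\,\epsilon^{-2}W\log(1+72\epsilon^{-2})$, then with probability at least $1-2\exp(-\epsilon^2m/144)$ over $\bs\xi$,
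\begin{equation}
\label{eq:error}
\|\bs x-\hat{\bs x}\|\leq2(2+\delta)\,\epsilon,\qquad\forall\bs x\in\cl K\cap\bb B^n.
\end{equation}

\noindent
{\rm(b)} Let $\frac1{\sqrt m}\bs\Phi$ be a RELS for $\cl K'$, let $0<\zeta<1$, and set
\[
M:=\max\big\{C_0W\,\cl P_{\log}(m,n,1/\zeta),\ \ 288\,W\log(1+m),\ \ 144\log(2/\zeta)\big\}.
\]
If $m>M$, then~\eqref{eq:error} holds for $\epsilon=\sqrt{M/m}$ with probability at least $1-2\zeta$ over $\bs\Phi$ and $\bs\xi$.
\end{Thm}

\begin{proof}
(a) Any $\bs w\in\cl K'-\cl K'$ has sparsity, or rank, at most $2s$. Splitting its support, or its singular value decomposition, writes it as the sum of two orthogonal elements $\bs w_1,\bs w_2\in\cl K'$. The RIP then gives $\avn{\bs\Phi\bs w}\leq\sqrt2(\|\bs w_1\|+\|\bs w_2\|)\leq2\|\bs w\|$, which is~\eqref{eq:Lip} for $\cl K'$. Condition~\eqref{eq:m} for $\cl K'$ follows from~\eqref{eq:SLC}. So Prop.~\ref{prop:LPD} yields the LPD$(\cl K',\bs\Phi,\epsilon(1+\delta))$ with the stated probability, and Thm.~\ref{thm:PBP} yields~\eqref{eq:error}.

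(b) Here $\epsilon<1$ and $\epsilon^2m=M$. By the first term of $M$ and~\eqref{eq:RELS}, the RIP$(\cl K',\epsilon)$ fails with probability at most $\zeta$. By the third term, $2\exp(-\epsilon^2m/144)\leq\zeta$ and $M\geq144\log2>72$, so that $72\epsilon^{-2}\leq m$. The second term then gives the condition on $m$ in~(a). It remains to apply~(a) conditionally on $\bs\Phi$.
\end{proof}

Up to logarithmic factors, part~(b) says that with high probability\footnote{The corresponding display at the end of~\cite[Sec.~3]{XSJ} has the exponent $-1/2$ on $\cl W(\cl K')$. This is a misprint for $1/2$, as the value of $\epsilon$ derived just before it shows.}
\[
\sup_{\bs x\in\cl K\cap\bb B^n}\|\bs x-\hat{\bs x}\|=O\Big((1+\delta)\sqrt{\cl W(\cl K')/m}\Big).
\]
With the same convention, this is $O((1+\delta)\sqrt{k/m})$ for $k$-sparse vectors and $O((1+\delta)\sqrt{r(n_1+n_2)/m})$ for matrices of rank $r$. The non-uniform guarantee, for one fixed signal, is a special case.

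\section{Conclusion}
\label{sec:con}

The uniform error decay of PBP for RIP matrices follows from Hoeffding's inequality on a finite set and the monotonicity of the quantizer. The finite set consists of the shifted points $\bs a_0+t\bs b_0$, where the usual argument takes the net points $\bs a_0$ themselves, and this shift removes the need to locate or count discontinuities. Besides monotonicity, the proof uses only that the quantization errors are bounded and, at any fixed input, independent and centered. It therefore also applies to unbiased stochastic rounding on a non-uniform grid with gaps at most $\delta$, when each component is rounded with its own uniform variable, drawn once for all signals.

\end{document}
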